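# Annealing on Infinite Data with a Constant Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hulten, Domingos and Spencer showed how a discrete search can use finite data to return the model it would return on infinite data. They left simulated annealing open. We show that for annealing one small sample, reused at every step, is enough. Suppose losses lie in [0,1], the start is random, and the inverse temperature rises to β in J stages. Then the output distributions on n examples and on infinite data are within expected total variation distance $O(\sqrt{\beta^3\min(J,\beta)/n})$. The bound depends on neither the number of steps nor the number of models, and requires no mixing, smoothness or uniform convergence. It also holds for Langevin dynamics in every dimension. For a bounded number of stages the rate is optimal among all learning procedures. Reuse matters: with a fresh batch at each step, no fixed batch size suffices.

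**Keywords:** simulated annealing, data streams, subsampling, learning from infinite data, Langevin dynamics

## 1. Introduction

When examples are plentiful, the natural standard for a learner is its own behavior on unlimited data. Hulten, Domingos and Spencer (2005) built a general method around this standard. Each decision of a search is given enough examples to be made correctly, and a union bound covers the run. Their footnote 2 excludes simulated annealing, whose move probabilities depend on the measured scores. They also list continuous search spaces as future work.

Annealing appears to be a very bad case. It may run for exponentially many steps, so errors cannot be added up over steps. It may overfit through adaptive reuse of its sample, and answering T arbitrary adaptive queries takes $\Omega(\sqrt T)$ examples (Steinke and Ullman, 2015). Its search space may contain models that fit any sample perfectly, so the empirical and true landscapes need not be close. Finally, it is usually stopped far from equilibrium, so its stationary distribution says little about its output.

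We prove that none of this affects the number of examples needed. Annealing on a fixed sample of size polynomial in β returns essentially the same distribution over models as annealing on the entire stream. This is a statement about what the search finds, and goes beyond a comparison of training and test error. If the search would find a good model by a given time on infinite data, it does so on the sample as well.

Section 2 gives our first contribution, a general condition under which a sample can replace infinite data at a cost independent of the number of models. Section 3 establishes this condition for annealing and proves the main theorem. Section 4 contains the lower bounds. Section 5 discusses related work, Section 6 states what remains open, and Section 7 concludes.

## 2. A General Method for Replacing Infinite Data by a Sample

Suppose a randomized learner reads a vector of statistics $\theta\in\mathbb R^I$ and outputs a model from a finite set $\mathcal M$, with distribution $F(\theta)$. Each statistic can be estimated well, but I may be so large that many estimates are badly wrong.

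Insensitivity to single examples does not solve this problem. Consider a learner that outputs a designated model with probability $\max_i|\theta_i-1/2|$, where each $\theta_i$ averages n tosses of its own fair coin. One example changes this probability by at most $1/n$. Yet the probability is 0 on infinite data, and typically 1/2 when $|I|\gg2^n$. The following stronger property is sufficient.

**Definition 1** *A smooth map F has* radius r *on a convex set* $\Theta\subseteq\mathbb R^I$ *if the following holds for every* $\theta\in\Theta$ *and every real v with* $\|v\|_\infty\le1$. *The function* $g(z)=F(\theta+zv)$ *extends analytically to the complex disc* $|z|\le r$, *satisfies* $\|g(z)\|_1\le2$ *there, and is a probability vector for real z.*

Cauchy's estimates then give

$$\|g'(0)\|_1\le 2/r,\qquad \|g''(0)\|_1\le 4/r^2. \tag{1}$$

**Proposition 1** *Let F have radius r on a compact convex set* $\Theta$. *Let* $\theta(S)\in\Theta$ *be a function of n independent examples, and suppose that replacing one example changes it by at most* $1/n$ *in the maximum norm. Then, with* $\bar\theta=E\,\theta(S)$,

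$$E\,\|F(\theta(S))-F(\bar\theta)\|_1\le\frac{4}{r\sqrt n}+\frac{2}{r^2n}.$$

*Proof.* We first bound the bias. Let $\theta_i\in\Theta$ be the conditional expectation of $\theta(S)$ given the first i examples. The increment $\theta_i-\theta_{i-1}$ has maximum norm at most $1/n$ and conditional mean zero. Expand $F(\theta_i)$ around $\theta_{i-1}$. The linear term has mean zero, and by (1) the remainder has norm at most $2/(rn)^2$. Summing over i,

$$\|E\,F(\theta(S))-F(\bar\theta)\|_1\le 2/(r^2n). \tag{2}$$

For the fluctuations we show that the coordinatewise square root of F is Lipschitz, by the argument of Glaeser (1963). Let $m_x$ be the average of $|g_x|$ over the circle $|z|=r$, so that $\sum_x m_x\le2$. The Taylor coefficients of $g_x$ satisfy $|a_k|\le m_x/r^k$. Hence, for real $|s|\le r/2$,

$$0\le g_x(s)\le a_0+a_1s+2m_xs^2/r^2 .$$

If $m_x>0$, take $s=-a_1r^2/(4m_x)$, which has $|s|\le r/4$. This gives $a_1^2\le8a_0m_x/r^2$, which is also true if $m_x=0$. So for every $\gamma>0$,

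$$\sum_x\frac{g_x'(0)^2}{4(g_x(0)+\gamma)}\le\frac4{r^2}.$$

Integrating the derivative of $\sqrt{F+\gamma}$ along a segment in $\Theta$ and letting $\gamma\to0$, we obtain

$$\big\|\sqrt{F(\theta)}-\sqrt{F(\theta')}\big\|_2\le(2/r)\|\theta-\theta'\|_\infty .$$

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) says that $\mathrm{Var}\,f(S)\le\frac12\sum_iE(f(S)-f(S^{i}))^2$, where $S^i$ has its ith example redrawn. Thus the variances of the coordinates of $\sqrt{F(\theta(S))}$ sum to at most $2/(r^2n)$. Probability vectors satisfy $\|Q-Q'\|_1\le2\|\sqrt Q-\sqrt{Q'}\|_2$. For an independent copy S′ of S, it follows that

$$E\|F(\theta(S))-E\,F(\theta(S))\|_1\le E\|F(\theta(S))-F(\theta(S'))\|_1\le\frac4{r\sqrt n}.$$

Adding (2) completes the proof. ∎

### 2.1 Finding the Radius

An exponentially large bound on a complex neighborhood already yields a useful radius. This is a case of the classical two-constants theorem.

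**Lemma 1** *Let g be analytic on* $|z|\le R$, *with* $\|g\|_1\le e^B$ *for some* $B\ge1$, *and with* $\|g\|_1=1$ *at real points. Then* $\|g(z)\|_1\le2$ *for* $|z|\le R/(2B)$.

*Proof.* The function $\ln\|g\|_1$ is subharmonic. On the upper half-disc, the bounded harmonic function $\frac{2B}{\pi}\arg\frac{R+z}{R-z}$ equals 0 on the diameter and B on the arc, so it dominates $\ln\|g\|_1$. It is at most $4B|z|/(\pi R)$, and hence at most $2/\pi<\ln2$ in the stated range. The lower half-disc is treated in the same way. ∎

## 3. The Fixed-Sample Annealing System

### 3.1 The Algorithm

Let $\pi$ be a positive distribution on $\mathcal M$. Let q be a proposal rule with $\pi(x)q(x,y)=\pi(y)q(y,x)$. The usual case is uniform $\pi$ and symmetric q. Model x has loss $\ell(x,Z)\in[0,1]$ on example Z. Write $L(x)$ for its expected loss and $L_S(x)$ for its average loss on an iid sample S of size n.

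**Table 1: Simulated annealing on a loss function U.**

```
Inputs: an initial distribution μ,
        inverse temperatures 0 ≤ b_1 ≤ ... ≤ b_J ≤ β, where β ≥ 1,
        stage lengths t_1, ..., t_J.
Draw x from μ.
For j = 1, ..., J
    Repeat a Poisson(t_j) number of times
        Draw y from q(x, ·).
        With probability min{1, exp(−b_j (U(y) − U(x)))}, let x = y.
Return x.
```

Let $\Phi(U)$ be the output distribution of Table 1. The infinite-data learner produces $\Phi(L)$. Our system stores the first n examples of the stream and produces $\Phi(L_S)$. The inputs are fixed before the sample is seen. Put

$$H=\ln\max_x\frac{\mu(x)}{\pi(x)},\qquad K=\beta+H .$$

For a random start, $\mu=\pi$, we have $K=\beta$.

Poisson counts are the standard continuous-time convention, and some such randomization is needed. Two equally good models that always propose each other would otherwise remember the parity of the step count forever on infinite data, but not on a sample.

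It helps to treat the barrier between two models as a separate statistic. Let $\theta=(U,W)$, where W is a symmetric function on pairs of models, and let $\Theta$ be the set where all entries lie in [0,1]. Define masses, conductances and an operator by

$$m_b(x)=\pi(x)e^{-bU(x)},\qquad c_b(x,y)=\pi(x)q(x,y)e^{-bW(x,y)},$$

$$(A_b\nu)(x)=\sum_yc_b(x,y)\left(\frac{\nu(x)}{m_b(x)}-\frac{\nu(y)}{m_b(y)}\right). \tag{3}$$

Set $F(\theta)=e^{-t_JA_{b_J}}\cdots e^{-t_1A_{b_1}}\mu$. This is an entire function of $\theta$. For real $\theta$ it is the final distribution of a chain that jumps from x to y at rate $c_b(x,y)/m_b(x)$. When $W(x,y)=\max\{U(x),U(y)\}$, it equals $\Phi(U)$.

We also consider *memoryless* schedules, in which the $t_j$ are independent exponential variables with arbitrary rates $\rho_j$. Stage j then acts by $\rho_j(\rho_j+A_{b_j})^{-1}$.

### 3.2 Bounds for a Single Stage

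We need to control a stage of arbitrary length when the masses and conductances are complex.

**Lemma 2** *Let* $0<\eta\le1/3$ *and* $p=1+9\eta^2$. *Define A as in (3) from nonzero complex masses m and symmetric complex conductances c. Suppose that all masses and all nonzero conductances have argument in* $[-\eta,\eta]$. *Use the norm* $\|\nu\|=(\sum_x|\nu(x)|^p|m(x)|^{1-p})^{1/p}$. *Then for all* $\rho>0$, *real s and* $t\ge0$,

$$\|(\rho(1+is)+A)^{-1}\|\le\frac{e^{4\eta^2}}{\rho(1+\eta|s|)},\qquad\|e^{-tA}\|\le100. \tag{4}$$

*Proof.* We begin with an inequality of Liskevich and Perelmuter (1995). Let $G(u)=u|u|^{p-2}$, with $G(0)=0$. For complex u and u′, put $w=(u-u')\overline{(G(u)-G(u'))}$. We claim that

$$w=0\quad\text{or}\quad|\arg w|\le\pi/2-3\eta. \tag{5}$$

At a nonzero point $\xi$ of the segment from u′ to u, write $u-u'=(\alpha+i\gamma)\xi/|\xi|$ with $\alpha,\gamma$ real. Differentiating G along the segment shows that w is the average over the segment of

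$$|\xi|^{p-2}\big[(p-1)\alpha^2+\gamma^2+i(p-2)\alpha\gamma\big].$$

A singularity at $\xi=0$ is integrable. We have $(p-1)\alpha^2+\gamma^2\ge6\eta|\alpha\gamma|$ and $|p-2|\le1$, so $\mathrm{Re}\,w\ge6\eta|\mathrm{Im}\,w|$. Since $\arctan6\eta\ge3\eta$, this proves (5).

Now let $\lambda=\rho(1+is)$ with $s\ge0$; negative s is symmetric. Suppose $(\lambda+A)\nu=f$, and put $u=\nu/m$. Multiply the equation by $\overline{G(u(x))}$ and sum over x. By symmetry of c,

$$\lambda\sum_xm(x)|u(x)|^p+\frac12\sum_{x,y}c(x,y)w_{xy}=\sum_xf(x)\overline{G(u(x))}, \tag{6}$$

where $w_{xy}$ is formed from $u(x)$ and $u(y)$. By Hölder's inequality, the right side has modulus at most $\|f\|\,\|\nu\|^{p-1}$.

Let $\psi=\arg\lambda$. Multiply (6) by $e^{-i\min(\psi,2\eta)}$ and take real parts. By (5), the second sum contributes a nonnegative amount. Each term of the first sum has argument at most $\max(\eta,\psi-\eta)$ in absolute value. Therefore

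$$\|f\|\ge|\lambda|\cos\big(\max(\eta,\psi-\eta)\big)\,\|\nu\|.$$

If $\psi\ge2\eta$, the coefficient equals $\rho(\cos\eta+s\sin\eta)\ge\rho(1+\eta s)\cos\eta$. If $\psi<2\eta$, it is at least $\rho\cos\eta$, and $\eta s\le\eta\tan2\eta\le3\eta^2$. Since $\cos\eta\ge e^{-\eta^2}$, both cases give the first bound in (4). In particular, all eigenvalues of A have nonnegative real part.

For the second bound, let $t>0$, $k=\lceil\eta^{-2}\rceil\ge9$ and $\rho=k/t$. Laplace inversion gives

$$e^{-tA}=\frac{(k-1)!}{2\pi i\,t^{k-1}}\int_{\rho-i\infty}^{\rho+i\infty}e^{t\lambda}(\lambda+A)^{-k}\,d\lambda .$$

Insert the first bound and use $\int_{\mathbb R}(1+\eta|s|)^{-k}ds=2/(\eta(k-1))$. Then

$$\|e^{-tA}\|\le\frac{k!\,e^k}{k^k}\cdot\frac{e^{4k\eta^2}}{\pi\eta(k-1)}\le\frac{e\cdot e^{40/9}}{\pi}\cdot\frac98<100 .$$

Here we used $k!\le e\sqrt k(k/e)^k$, $k\eta^2\le10/9$ and $1/\eta\le\sqrt k$. ∎

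### 3.3 Bounds for a Whole Schedule

Define $\Lambda=K\min(J,K)$ for fixed stage lengths, and $\Lambda=K+J$ for memoryless schedules.

**Lemma 3** *F has radius* $c_0/(\beta\sqrt\Lambda)$ *on* $\Theta$, *for an absolute constant* $c_0>0$.

*Proof.* Fix $\eta\le1/3$ and a complex $\theta$ within maximum-norm distance $\eta/\beta$ of $\Theta$. Its entries have modulus at most 2, and Lemma 2 applies to $A_b$ for every $b\in[0,\beta]$. Write $\|\cdot\|_{(b)}$ for the norm built from $m_b$. For any complex b and b′,

$$\|\nu\|_{(b')}\le e^{2(p-1)|b-b'|}\|\nu\|_{(b)},\qquad\|\mu\|_{(0)}\le e^{(p-1)H},\qquad\|\nu\|_1\le\|\nu\|_{(0)}. \tag{7}$$

The last inequality is Hölder's, since $m_0=\pi$. Starting from $\mu$ and passing through the norms at $0,b_1,\dots,b_J,0$ therefore costs a total factor of at most $e^{(p-1)(H+4\beta)}\le e^{36\eta^2K}$.

*Memoryless schedules.* By (4), each stage is analytic in $\theta$ and has norm at most $e^{4\eta^2}$. So $\|F(\theta)\|_1\le e^{36\eta^2(K+J)}$. Take $\eta^2=1/(36(K+J))$ and apply Lemma 1 with $R=\eta/\beta$ and $B=1$.

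*Fixed lengths with* $J\le K$. Now $\|F(\theta)\|_1\le100^Je^{36\eta^2K}$. With $\eta^2=J/(9K)$ this is at most $e^{9J}$. Lemma 1 gives the radius $1/(54\beta\sqrt{KJ})$.

*Fixed lengths with* $J>K$. Here we cannot afford a constant factor per stage. We use equivalent norms that vary slowly with b, a device from Kato's (1970) theory of evolution equations. Take $\eta=1/3$, so $p=2$, and restrict $\theta$ to distance $1/(6\beta)$ from $\Theta$. For real $b\in[0,\beta]$ let

$$N_b(\nu)=\sup_{t\ge0}\|e^{-tA_b}\nu\|_{(b)} .$$

Then $\|\nu\|_{(b)}\le N_b(\nu)\le100\|\nu\|_{(b)}$, and a stage at inverse temperature b does not increase $N_b$.

For complex b′ with $|b'-b|\le1/12$, the arguments of $m_{b'}$ and $c_{b'}$ are at most $1/6+2/12=1/3$ in absolute value. Lemma 2 and (7) give $\|e^{-tA_{b'}}\|_{(b)}\le100e^{1/3}\le140$. By the Schwarz lemma in the variable b′,

$$\|e^{-tA_{b'}}-e^{-tA_b}\|_{(b)}\le2880\,|b'-b|\qquad\text{for all }t\ge0 .$$

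Combining this with (7) gives $N_{b'}\le e^{3000|b'-b|}N_b$ for real $b,b'\in[0,\beta]$ within 1/12 of each other. By subdivision, the same holds for all such b and b′. Following the schedule from 0 to $b_J$,

$$\|F(\theta)\|_1\le e^{2\beta}N_{b_J}(F(\theta))\le e^{3002\beta}N_0(\mu)\le100e^{3002\beta+H}\le e^{3010K}.$$

Lemma 1 gives a radius of order $1/(\beta K)$. ∎

### 3.4 Quality Guarantees

**Definition 2** *The* disagreement *between two distributions over models is their total variation distance,* $\Delta(Q,Q')=\frac12\|Q-Q'\|_1$.

**Theorem 1** *There is an absolute constant C such that, for every finite model space, proposal rule, loss, data distribution and schedule as in Section 3.1,*

$$E\,\Delta\big(\Phi(L_S),\Phi(L)\big)\le C\beta\sqrt{\Lambda/n}.$$

*In particular, with a random start,* $O(\beta^3\min(J,\beta)/\delta^2)$ *examples give expected disagreement at most* $\delta$, *whatever the stage lengths.*

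*Proof.* Let r be the radius from Lemma 3. Let $\theta(S)$ have entries $L_S(x)$ and $\max\{L_S(x),L_S(y)\}$, and form $\theta^\infty$ from L in the same way. One example changes each entry of $\theta(S)$ by at most $1/n$, so Proposition 1 applies.

Each model satisfies $E|L_S(x)-L(x)|\le1/(2\sqrt n)$, and each entry involves at most two models. Hence $\|E\,\theta(S)-\theta^\infty\|_\infty\le1/\sqrt n$. No union bound is needed, because the expectation is inside the norm. By (1),

$$\|F(E\,\theta(S))-F(\theta^\infty)\|_1\le2/(r\sqrt n).$$

Together with Proposition 1, this bounds the expected disagreement by $3/(r\sqrt n)+1/(r^2n)$. Disagreement never exceeds 1, so its expectation is at most $4/(r\sqrt n)$. ∎

For fixed δ and a random start, $O(\beta^4)$ examples therefore suffice for every schedule. Geometric cooling with $O(\log\beta)$ stages needs $O(\beta^3\log\beta)$. A memoryless schedule with $O(\beta)$ stages needs $O(\beta^3)$.

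Write $\delta_n=C\beta\sqrt{\Lambda/n}$. The theorem has three immediate corollaries.

**The same model.** There is a way to draw from every distribution on a finite set using one shared random seed, such that the draws from Q and Q′ differ with probability at most $2\Delta(Q,Q')$ (Kleinberg and Tardos, 2002). With this seed, which is independent of the data, the finite- and infinite-data learners return the same model with probability at least $1-2\delta_n$. Only the outputs are coupled. The full sequence of moves cannot be matched in general, since a long run on two models reveals their loss difference to arbitrary precision.

**The same quality.** The expected true losses of the two outputs differ by at most $\delta_n$. Every guarantee on the output of annealing on the true landscape thus transfers to the sample, with the same running time.

**The same convergence.** Take $J=1$ and q irreducible. Let $\Gamma(U)\propto\pi e^{-b_1U}$ be the Gibbs distribution. Letting $t_1\to\infty$ gives $E\,\Delta(\Gamma(L_S),\Gamma(L))\le\delta_n$. So at every finite time,

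$$E\,\big|\Delta(\Phi(L_S),\Gamma(L_S))-\Delta(\Phi(L),\Gamma(L))\big|\le2\delta_n .$$

The sample may create many deep spurious minima, but they do not delay convergence to any accuracy well above $\delta_n$.

### 3.5 Continuous Search Spaces

Since the number of models does not appear in Theorem 1, we can pass to a continuum.

**Corollary 1** *Let the models be the points of the d-dimensional torus. Let* $\ell(\cdot,Z)\in[0,1]$ *be twice continuously differentiable, with derivatives bounded uniformly in Z. Start from the uniform distribution and run*

$$dX_t=-b(t)\nabla U(X_t)\,dt+\sqrt2\,dB_t,$$

*where* $b(t)\in[0,\beta]$ *is nondecreasing and takes J values. At every time, the laws obtained from* $U=L_S$ *and* $U=L$ *have expected total variation distance at most* $C\sqrt{\beta^3\min(J,\beta)/n}$. *The constant does not depend on d or on the derivative bounds.*

*Proof.* Run Table 1 on a grid of spacing h with uniform nearest-neighbor proposals, and speed up time by $2d/h^2$. By Taylor expansion, the generator applied to a smooth f converges uniformly to $\nabla^2f-b\nabla U\cdot\nabla f$, where $\nabla^2$ is the Laplacian. The limiting drift is Lipschitz, so the laws converge weakly by the standard diffusion approximation theorem (Ethier and Kurtz, 1986, Chapter 7), applied stage by stage. Total variation is lower semicontinuous under weak convergence. Theorem 1 and Fatou's lemma finish the proof. ∎

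## 4. Lower Bounds on Synthetic Problems

### 4.1 The Cubic Rate Is Necessary

One acceptance probability can be estimated from about $\beta^2$ examples. A whole run needs another factor of β, whatever method is used.

**Theorem 2** *There is a constant* $c>0$ *such that, for every sufficiently large* β, *some annealing problem with* $J=1$ *and* $\mu=\pi$ *has the following property. For every n and every rule mapping a sample S of size n to a distribution* $Q_S$, *there is a data distribution with*

$$E\,\Delta(Q_S,\Phi(L))\ge c\min\{1,\sqrt{\beta^3/n}\}.$$

*Proof.* Let $h=\lfloor\beta/12\rfloor$, $\mathcal M=\{0,\dots,2h\}$ and $\pi(i)\propto2^{-i}$. Propose a step right with probability 1/3 and a step left with probability 2/3, staying put if the step would leave $\mathcal M$. Examples are signs $Z=\pm1$ with mean 4s, where $0\le s\le1/8$. Set $\ell(2h,Z)=0$, and for $0\le j<h$ set

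$$\ell(2j,Z)=\frac34-\frac{3j}\beta,\qquad\ell(2j+1,Z)=\frac34-\frac{3j}\beta+\frac Z4 .$$

Take $b_1=\beta$. On infinite data, an odd state moves right at rate 1/3 and left at rate 2/3. An even state below 2h moves right at rate $e^{-\beta s}/3$ and, unless it is 0, left at rate $2e^{-3-\beta s}/3$. So s only stretches the time spent in even states. The hitting time $\tau_s$ of 2h is therefore distributed as

$$\tau_0+(e^{\beta s}-1)\sigma,$$

where σ is the time spent in even states before $\tau_0$ when $s=0$.

Watched at successive distinct even states, the $s=0$ chain steps right with probability at least $e^3/(e^3+4)>5/6$. The durations of these steps have uniformly exponential tails. The passage times from 2j to 2j+2 are thus independent, with uniformly bounded second moments. The starting state also has bounded variance. Hence $E\tau_0=O(h)$ and $\mathrm{Var}\,\tau_0=O(h)$.

With probability $1-o(1)$ the chain starts below h. It then visits at least $\lfloor h/2\rfloor$ even states, whose first holding times are independent exponentials of mean at least 1. So $\sigma\ge h/4$ with probability $1-o(1)$.

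Choose a constant D with $\Pr(|\tau_0-E\tau_0|>D\sqrt h)\le1/20$, and set $t_1=E\tau_0+D\sqrt h$. State 2h is left at rate at most $e^{-\beta/2}$. So for $s=0$ and large β, the output is 2h with probability at least 9/10.

Now put $s_*=a\beta^{-3/2}$, with the constant a large enough that $\beta s_*h/4>2D\sqrt h$. Then $\tau_{s_*}>t_1$ with probability at least 9/10. The infinite-data outputs for $s=0$ and $s=s_*$ therefore have disagreement at least 4/5.

Divide $[0,s_*]$ into $N=\lceil8s_*\sqrt n\rceil$ equal intervals. The endpoints s and s′ of some interval give outputs with disagreement at least $4/(5N)$. One example has Kullback–Leibler divergence at most $22(s-s')^2$ between these two distributions. By Pinsker's inequality, the two laws of S are within total variation $4\sqrt n|s-s'|\le1/2$.

On the common part of these laws, which has mass at least 1/2, the two errors of $Q_S$ sum to at least $4/(5N)$. One of the two expected errors is thus at least $1/(5N)$, which is the claimed bound. ∎

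### 4.2 Fresh Batches Fail

The obvious streaming implementation evaluates the current and proposed models on n new examples at every step. It reads far more data than our system, but has no comparable guarantee.

**Proposition 2** *For every n, β and* $\epsilon>0$, *there is a problem with* $J=1$ *and* $\mu=\pi$ *on which annealing with fresh batches of size n has disagreement at least* $1-\epsilon$ *with the infinite-data learner.*

*Proof.* Take a path of M models, uniform $\pi$, symmetric nearest-neighbor proposals and $b_1=\beta$. Let Z be uniform on $\{0,1,2\}$, and let $\ell(x,Z)=\kappa\cdot((x+Z)\bmod3)$ with $0<\kappa\le1/2$. The true loss is constant, so $\Phi(L)$ is uniform.

The estimated loss increase for a step right is $\kappa Y$. Here Y averages n independent variables equal to 1 with probability 2/3 and to −2 otherwise. Steps right and left are accepted with probabilities $Ee^{-\beta\kappa Y^+}$ and $Ee^{-\beta\kappa Y^-}$.

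Since $Y^-$ can equal 2 and $Y^+$ cannot, these are different exponential sums in κ. Choose a κ at which they differ. The chain then has a constant nonzero drift, so its stationary distribution decays geometrically from one end of the path. Take M large, and then $t_1$ large. ∎

A fixed sample distorts the landscape but preserves detailed balance, which is the symmetry used in (6). Fresh batches can destroy it.

## 5. Related Work

### 5.1 Scaling Up Randomized Search

Korattikara et al. (2014) and Bardenet et al. (2014) apply sequential tests to individual Metropolis decisions, in the spirit of Hulten et al. (2005). Dughmi et al. (2017) make softmax choices exactly from sample access. Gelfand and Mitter (1989) and Bouttier and Gavra (2019) prove convergence of annealing with noisy evaluations of increasing precision. These methods draw examples anew for each decision.

General perturbation bounds for Markov chains are uniform in time under ergodicity assumptions, with constants governed by the convergence rate (Rudolf and Schweizer, 2018; Negrea and Rosenthal, 2017). For annealing that rate can be exponentially small. Ding and Peres (2013) showed that bounded changes in conductances can greatly change mixing times. Chen et al. (1998) studied the stability of symmetric diffusion semigroups under changes in their coefficients.

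### 5.2 Finite and Infinite Data

The closest result we know is that of Harel et al. (2025). They bound the generalization gap of Langevin dynamics and related processes by roughly $\sqrt{\beta/n}$, at all times and in all dimensions. Their bound compares the training and test error of one run. It does not compare that run with the infinite-data run, and Theorem 2 shows that this comparison requires more examples.

Raginsky et al. (2017) and Zhang et al. (2017) obtain guarantees on the true loss through spectral gaps or uniform closeness of the landscapes. Nakkiran et al. (2021) observed that neural networks trained on reused and on fresh data often have similar test error. Corollary 1 proves a distributional form of such an agreement for Langevin dynamics.

Our analytic tools are classical and are credited where they are used. Sector conditions for complex coefficients in $L^p$ are developed in depth by Carbonaro and Dragičević (2020).

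## 6. Future Work

Our bounds match for a bounded number of stages. For arbitrary schedules we have not closed the gap between $\beta^3$ and $\beta^4$, and we expect the lower value to be correct. The constants have not been optimized. We also leave open schedules chosen from the data, and annealers that return the best model visited instead of the last.

## 7. Conclusion

Simulated annealing can learn from infinite data using a constant number of examples. From a random start, that number is bounded in terms of the final temperature and the desired accuracy alone. The search may then run for as long as we like, over as many models as we like, and its output remains close in distribution to the one the entire stream would have produced.

## References

R. Bardenet, A. Doucet, and C. Holmes. Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. *ICML*, 2014.

C. Bouttier and I. Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. *JMLR*, 20, 2019.

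A. Carbonaro and O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *J. Eur. Math. Soc.*, 22, 2020.

Z.-Q. Chen, Z. Qian, Y. Hu, and W. Zheng. Stability and approximations of symmetric diffusion semigroups and kernels. *J. Funct. Anal.*, 152, 1998.

J. Ding and Y. Peres. Sensitivity of mixing times. arXiv:1304.0244, 2013.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.

S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

S. Gelfand and S. Mitter. Simulated annealing with noisy or imprecise energy measurements. *J. Optim. Theory Appl.*, 62, 1989.

G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13, 1963.

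I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

G. Hulten, P. Domingos, and L. Spencer. Mining massive data streams. Manuscript submitted to *JMLR*, 2005.

T. Kato. Linear evolution equations of "hyperbolic" type. *J. Fac. Sci. Univ. Tokyo*, 17, 1970.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49, 2002.

A. Korattikara, Y. Chen, and M. Welling. Austerity in MCMC land: cutting the Metropolis–Hastings budget. *ICML*, 2014.

V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 123, 1995.

P. Nakkiran, B. Neyshabur, and H. Sedghi. The deep bootstrap framework: good online learners are good offline generalizers. *ICLR*, 2021.

J. Negrea and J. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

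M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14, 1986.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
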